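# Curved Parameter Spaces Give Better Mistake Bounds than Every Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which Riemannian structure on a parameter space gives on-line gradient descent its best mistake bound. The manifold, its dimension and the geodesically convex loss may all be chosen to suit the problem. For noise-free linear regression in $\mathbb R^n$, $n\ge4$, with tolerance $\varepsilon$, no link function or kernel improves the order $\varepsilon^{-2}$ of the Widrow-Hoff bound. On the manifold of positive definite matrices we obtain the bound $4^{n+3}$ for every $\varepsilon$. Curvature therefore gives an unbounded advantage over all Euclidean convex formulations. We also determine its limits. In non-positive curvature the best bound lies between the orders $\min\{2^n,\varepsilon^{-2}\}$ and $\min\{4^n,\varepsilon^{-2}\}$. A bound independent of $\varepsilon$ requires curvature of order $-\log^2(1/\varepsilon)$, which our construction matches. For the standard problem with sparse targets, no Riemannian manifold improves on Euclidean space at all.

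**Keywords:** on-line learning, mistake bounds, geodesic convexity, margin complexity, link functions

## 1. Introduction

Our subject is the on-line update

$$w_{t+1}=\operatorname*{argmin}_{w\in\mathbf M}\ \tfrac12\operatorname{dist}(w,w_t)^2+\eta\,\mathcal L(w,(x_t,y_t)), \tag{1}$$

where $\mathbf M$ is a Riemannian manifold of parameters and the loss $\mathcal L$ is convex along geodesics. Its explicit counterpart takes a geodesic step against the gradient. In Euclidean space these are the implicit and explicit forms of gradient descent.

Mahony and Williamson (2001) proposed adapting the metric to the learning problem. Krakowski, Mahony, Williamson and Warmuth analysed the explicit update in non-negative curvature and the implicit update in non-positive curvature. They showed that using a *link function*, meaning a change of coordinates followed by ordinary gradient descent, amounts to choosing a flat metric. They also asked which geometry suits a given problem best. A first part of this question is whether a curved geometry can ever achieve what no flat one can.

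Later work has mostly taken the manifold and the losses as given. Wang et al. (2021) bound the regret of the explicit update in negative curvature, and Roux et al. (2025) obtain the Euclidean bounds there with implicit updates. Hamilton and Moitra (2021) and Criscitiello and Boumal (2023) show that negative curvature makes first-order optimisation harder. The best choice of a *Euclidean* representation is the subject of margin complexity (Ben-David et al., 2002; Forster, 2002; Warmuth and Vishwanathan, 2005). In particular, Hatami et al. (2022) and Ahmed et al. (2024) show that half-planes have small margin in every Euclidean embedding. Ashlagi et al. (2026) study margins in metric and Banach spaces. We know of no earlier result separating geodesically convex models on smooth manifolds from all Euclidean convex models of the same problem.

In this paper we optimise over the manifold, the loss and the prediction rule together. We call the resulting mistake bound the *cost* of the model. For noise-free linear regression in dimension $n\ge4$ with tolerance $\varepsilon$, we prove the following.

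| Parameter space | Least cost |
|---|---|
| Euclidean, any dimension | $\Theta(\varepsilon^{-2})$ |
| Hyperbolic, any dimension | $\Omega(\varepsilon^{-4/3})$ |
| Non-negative curvature | $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ |
| Positive definite matrices of order $n+1$ | at most $4^{n+3}$ |
| Any Hadamard manifold | $\Omega(\min\{2^n,\varepsilon^{-2}\})$ |

The best Hadamard manifold thus has cost $\exp\Theta(\min\{n,\log(1/\varepsilon)\})$.

Like results on margin complexity, these statements concern what a convex formulation can guarantee. They do not restrict arbitrary algorithms: Gaussian elimination solves the same problem with $n$ mistakes.

Section 2 collects the geometric facts we need, and Section 3 defines the cost. Section 4 constructs the curved model. Section 5 shows that no link function matches it. Section 6 gives three lower bounds for curved spaces.

## 2. Convexity on Riemannian Manifolds

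All manifolds are smooth, connected and complete. A function is *convex* if it is convex along every geodesic. A convex $1$-Lipschitz function $\mathcal L$ has a *subgradient* $V\in\mathcal T_w\mathbf M$ at each point $w$ (Azagra et al., 2005). This means that $\|V\|\le1$ and

$$\mathcal L(\operatorname{Exp}_wU)\ge\mathcal L(w)+\langle V,U\rangle\quad\text{for all }U\in\mathcal T_w\mathbf M. \tag{2}$$

A *Hadamard manifold* is simply connected and has non-positive sectional curvature. The following facts about such manifolds can be found in Bačák (2014). Along a unit speed geodesic $\gamma$, the function $\operatorname{dist}(p,\gamma(s))^2-s^2$ is convex. In particular, the midpoint of $a$ and $b$ satisfies

$$\operatorname{dist}(p,\operatorname{mid}(a,b))^2\le\tfrac12\operatorname{dist}(p,a)^2+\tfrac12\operatorname{dist}(p,b)^2-\tfrac14\operatorname{dist}(a,b)^2. \tag{3}$$

The distance to a closed convex set $C$ is a convex function. If $p$ is the point of $C$ nearest to $q$, then

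$$\operatorname{dist}(w,q)^2\ge\operatorname{dist}(w,p)^2+\operatorname{dist}(p,q)^2\quad\text{for all }w\in C. \tag{4}$$

Now let $\mathbf M$ be any manifold with sectional curvature at least $-\kappa$, where $\kappa\ge0$. Suppose that $p=\operatorname{Exp}_wV$ and $\|V\|=\operatorname{dist}(w,p)$. Toponogov's hinge theorem and the trigonometric estimate of Zhang and Sra (2016) give, for every $U\in\mathcal T_w\mathbf M$,

$$\operatorname{dist}(\operatorname{Exp}_wU,p)^2\le\|V\|^2-2\langle U,V\rangle+(1+\sqrt\kappa\,\|V\|)\|U\|^2. \tag{5}$$

Let $\mathbf P_m$ be the set of positive definite $m\times m$ matrices, with the metric $\langle X,Y\rangle_P=\operatorname{tr}(P^{-1}XP^{-1}Y)$ (*cf.* Bhatia, 2007). It is a Hadamard manifold with sectional curvatures in $[-1,0]$. Its unit speed geodesics are

$$P(s)=P^{1/2}\exp(sX)P^{1/2},\qquad X=X^{\mathrm T},\quad\operatorname{tr}X^2=1. \tag{6}$$

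Write $\lambda_1\ge\dots\ge\lambda_m$ for the logarithms of the eigenvalues of $P$. Each $\lambda_i$ is $1$-Lipschitz, and $\operatorname{dist}(I,P)^2=\sum_i\lambda_i^2$.

Along (6), the quantity $z^{\mathrm T}P(s)z$ is a non-negative combination of exponentials with rates in $[-1,1]$. Hence $\log z^{\mathrm T}Pz$ is convex and $1$-Lipschitz for $z\ne0$. Applying the same argument to the exterior power $\Lambda^jP$ and maximising over unit vectors shows that

$$S_j=\lambda_1+\dots+\lambda_j$$

is convex. The function $S_m=\log\det P$ is affine along geodesics. Since $-\lambda_m=S_{m-1}-S_m$, the set $\{\lambda_m\ge0\}$ is convex.

Throughout, $c$ and $C$ denote positive absolute constants, and $C_m$ depends only on $m$. Their values may change from line to line.

## 3. Geometric Models of a Learning Problem

This section defines the quantity to be optimised and relates it to the number of mistakes.

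### 3.1 Models and their cost

A *learning problem* has a set of examples $(x,y)$ with real labels, a tolerance $\varepsilon$, and a set of targets. Each target is consistent with some of the examples. A prediction $\hat y$ is a *mistake* if $|\hat y-y|>\varepsilon$.

**Definition 1** *A* model *of a learning problem consists of a manifold $\mathbf M$, a starting point $w_0$, predictors $\widehat F_w$ for $w\in\mathbf M$, a loss $\mathcal L\ge0$, and a Borel map $u\mapsto w_u$ from targets to $\mathbf M$, such that*

*i) $\mathcal L(\cdot,(x,y))$ is convex and $1$-Lipschitz for every example;*

*ii) $\mathcal L(w,(x,y))\ge1$ whenever $|\widehat F_w(x)-y|>\varepsilon$;*

*iii) $\mathcal L(w_u,(x,y))=0$ whenever $u$ is consistent with $(x,y)$.*

*Its* radius *is $R=\sup_u\operatorname{dist}(w_0,w_u)$ and its* cost *is $R^2$.*

The constants are only a normalisation. Suppose that a convex $G$-Lipschitz loss is at most $\alpha$ at consistent targets and at least $\alpha+\beta$ on mistakes. Replace it by $\max\{\mathcal L-\alpha,0\}/\beta$ and multiply all distances by $G/\beta$. The result is a model of cost $(RG/\beta)^2$. Neither the dimension of $\mathbf M$ nor the form of the predictors is restricted.

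### 3.2 The mistake bound

Write $\mathcal L_t=\mathcal L(\cdot,(x_t,y_t))$. The following is the usual proximal argument. We include it because the proof of Theorem 8 of Krakowski et al. controls the loss after the update, whereas mistakes are made before it.

**Proposition 2** *Consider a model on a Hadamard manifold. For every sequence of examples and every $w_\star\in\mathbf M$, the update (1) with $\eta=1$ makes at most*

$$\operatorname{dist}(w_0,w_\star)^2+2\sum_t\mathcal L_t(w_\star)$$

*mistakes. On a sequence consistent with a target, it makes at most $R^2$ mistakes.*

**Proof** Let $U_t$ be the objective in (1). Its strong convexity gives

$$U_t(w_{t+1})+\tfrac12\operatorname{dist}(w_\star,w_{t+1})^2\le\tfrac12\operatorname{dist}(w_\star,w_t)^2+\mathcal L_t(w_\star).$$

We always have $U_t(w_{t+1})\ge0$. On a mistake, with $d=\operatorname{dist}(w_t,w_{t+1})$, we have $U_t(w_{t+1})\ge\frac12d^2+1-d\ge\frac12$. Now sum over $t$. ■

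In non-negative curvature, (2) and (5) give the same bound for the explicit update, applied on mistakes only.

**Example 1 (Linear regression)** Let $n\ge2$ and $0<\varepsilon\le1/64$. In the problem $\mathrm{REG}(n,\varepsilon)$, the targets $u$ and instances $x$ lie in the unit ball of $\mathbb R^n$, and the labels lie in $[-1,1]$. Consistency means that $y=\langle u,x\rangle$. Take $\mathbf M=\mathbb R^n$ with distances multiplied by $1/\varepsilon$, linear predictors, and the loss $|\langle w,x\rangle-y|/\varepsilon$. This model has cost $\varepsilon^{-2}$, the familiar Widrow-Hoff bound. ▷

## 4. Mistake Bound on the Positive Definite Matrices

We now remove the dependence on $\varepsilon$ from Example 1.

**Theorem 3** *The problem $\mathrm{REG}(n,\varepsilon)$ has a model of cost $4^{n+3}$ on $\mathbf P_{n+1}$, with the metric multiplied by a constant. Its predictors are linear functions of $x$. Its sectional curvatures are at least $-\max\{C_n,\log^2(2/\varepsilon^2)\}$.*

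Put $m=n+1$, and let $e_m$ be the last standard basis vector. For a large number $\rho$, represent the target $u$ by

$$P_u=\exp(\rho\,a_ua_u^{\mathrm T}),\qquad a_u=\frac{(u,-1)}{\sqrt{1+\|u\|^2}}.$$

Then $\operatorname{dist}(I,P_u)=\rho$ and $\langle a_u,e_m\rangle^2\ge\frac12$. Every example $z=(x,y)$ consistent with $u$ satisfies $P_uz=z$.

Our loss is built from $\log z^{\mathrm T}Pz$, which is known from robust covariance estimation (Wiesel, 2012). It detects a small error in $y$ when the entry $P_{mm}$ is large. The main task is to show that this entry stays large on the whole closed convex hull $\mathcal K$ of the points $P_u$. This does not follow from the convexity of $\log P_{mm}$, which gives only upper bounds on $\mathcal K$.

### 4.1 Smooth substitutes for spectral projections

Let $v_1,\dots,v_m$ be orthonormal eigenvectors of $P$, ordered like the $\lambda_i$. Set

$$\delta_j=\lambda_j-\lambda_{j+1}\ \ (j<m),\qquad\delta_m=\lambda_m,\qquad\pi_j=\sum_{i\le j}\langle e_m,v_i\rangle^2.$$

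Summation by parts and Jensen's inequality give

$$\sum_{j=1}^m\delta_j\pi_j=\sum_{i=1}^m\lambda_i\langle e_m,v_i\rangle^2\le\log P_{mm}. \tag{7}$$

The numbers $\pi_j$ are discontinuous where eigenvalues meet, so we replace them. Let $E_j$ be the orthogonal projection of $\Lambda^j\mathbb R^m$ onto $e_m\wedge\Lambda^{j-1}\mathbb R^m$. Define the smooth functions

$$\tau_j(P)=\frac{\operatorname{tr}(E_j\Lambda^jP)}{\operatorname{tr}\Lambda^jP}.$$

**Lemma 4** *The following hold at every $P\in\mathbf P_m$.*

*i) $0\le\tau_1\le\dots\le\tau_m=1$.*

*ii) $|\tau_j-\pi_j|\le2^m\exp(-\delta_j)$ for $j<m$.*

*iii) For $j<m$ and any geodesic (6), the first two derivatives of $\tau_j(P(s))$ at $s=0$ have absolute value at most $C_m\exp(-\delta_j(P)/2)$.*

**Proof** Let $\mu_i=\exp\lambda_i$. Draw a $j$-element set $T\subset\{1,\dots,m\}$ with probability proportional to $\prod_{i\in T}\mu_i$. Computing the traces in the basis of exterior products of eigenvectors gives

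$$\tau_j=\mathbb E\sum_{i\in T}\langle e_m,v_i\rangle^2.$$

Fix $i$, and let $\sigma_0,\sigma_1,\dots$ be the elementary symmetric polynomials in the other eigenvalues, with $\sigma_m=0$. Then

$$\Pr(i\in T)=\frac{\mu_i}{\mu_i+\sigma_j/\sigma_{j-1}}.$$

By Newton's inequalities, $\sigma_j/\sigma_{j-1}$ is non-increasing in $j$. This proves *i)*.

Every set other than $\{1,\dots,j\}$ has probability at most $\exp(-\delta_j)$. This proves *ii)*.

For *iii)*, let $\omega=v_1\wedge\dots\wedge v_j$, and let $Q$ be $\Lambda^jP^{1/2}$ divided by its largest eigenvalue. Then $Q=\omega\omega^{\mathrm T}+Q_1$ with $\|Q_1\|\le\exp(-\delta_j/2)$. With $Y(s)=\Lambda^j\exp(sX)$,

$$\tau_j(P(s))-\pi_j(P)=\frac{\operatorname{tr}\big((E_j-\pi_j(P)I)\,QY(s)Q\big)}{\operatorname{tr}(QY(s)Q)}.$$

Expand both factors $Q$ in the numerator. The term without $Q_1$ vanishes identically, because $\langle\omega,E_j\omega\rangle=\pi_j(P)$. So the numerator and its first two derivatives at $0$ are bounded by $C_m\exp(-\delta_j/2)$. The denominator is at least $1$ at $s=0$, and its first two derivatives there are bounded by $C_m$. ■

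### 4.2 The convex hull of the targets

We shall confine $\mathcal K$ by a convex function that approximates $-\sum_j2^j\delta_j\pi_j$. This expression has the form of a Lovász extension on the lattice of subspaces. The convexity of such extensions on polyhedral complexes (*cf.* Hamada and Hirai, 2021) suggested the construction. On the smooth manifold the expression has to be corrected near repeated eigenvalues.

**Lemma 5** *There is $\rho_m$ such that, for $\rho\ge\rho_m$, every $P\in\mathcal K$ satisfies*

$$\log P_{mm}\ge\tfrac34\,2^{-m}\rho.$$

**Proof** For $J\subset\{1,\dots,m-1\}$ and $1\le j\le m$, let $j^+$ be the least element of $J\cup\{m\}$ that is at least $j$. Define the continuous functions

$$\Psi_J=-\sum_{j=1}^m2^j\,\delta_j\,\tau_{j^+}-\sqrt\rho\sum_{j\in J}j,\qquad\Psi=\max_J\Psi_J.$$

*Step 1: a maximising set uses only large gaps.* Suppose that $J$ attains the maximum at $P$, and let $j\in J$. Form $J'$ by removing $j$ and, if $j>1$, including $j-1$. The sum of the elements falls by at least $1$.

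For $i<j$ the index $i^+$ does not increase. Since $\delta_i\ge0$, Lemma 4 *i)* shows that the term $-2^i\delta_i\tau_{i^+}$ does not decrease. The terms with $i>j$ are unchanged, and the term with $i=j$ decreases by at most $2^j\delta_j$. Therefore

$$0\ge\Psi_{J'}(P)-\Psi_J(P)\ge\sqrt\rho-2^j\delta_j(P),$$

and so

$$\delta_j(P)\ge2^{-m}\sqrt\rho\quad\text{for all }j\in J. \tag{8}$$

*Step 2: with frozen coefficients, $\Psi_J$ is convex.* Let $\mathcal B$ be the closed ball of radius $\rho$ about $I$. Fix $P\in\mathcal B$, a set $J$ attaining the maximum at $P$, and a geodesic (6). Put $c_j(s)=2^j\tau_{j^+}(P(s))$, $c_j=c_j(0)$ and $c_0=0$. With $S_0=0$, we have $\delta_j=2S_j-S_{j-1}-S_{j+1}$ for $j<m$, and $\delta_m=S_m-S_{m-1}$. Hence

$$-\sum_{j=1}^mc_j\delta_j=\sum_{j=1}^{m-1}(c_{j-1}-2c_j+c_{j+1})S_j+(c_{m-1}-c_m)S_m. \tag{9}$$

Lemma 4 *i)* gives $c_{j+1}\ge2c_j\ge0$. So the coefficients of $S_1,\dots,S_{m-1}$ are non-negative. Since $S_m$ is affine, (9) is a convex function on $\mathbf P_m$.

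*Step 3: freezing the coefficients costs little.* Along the geodesic, $\Psi_J$ equals (9) minus a constant and minus the sum of the remainders

$$r_j(s)=(c_j(s)-c_j)\,\delta_j(P(s)).$$

Either $j^+=m$, in which case $c_j(s)$ is constant, or $j^+\in J$. By (8) and Lemma 4 *iii)*,

$$|c_j'(0)|+|c_j''(0)|\le C_m\exp(-2^{-m-1}\sqrt\rho).$$

Taylor expansion of $c_j(s)$ gives

$$r_j(s)+r_j(-s)=s\,c_j'(0)\big(\delta_j(P(s))-\delta_j(P(-s))\big)+s^2c_j''(0)\,\delta_j(P)+o(s^2).$$

The function $\delta_j$ is $2$-Lipschitz, and $|\delta_j(P)|\le2\rho$. Moreover, $\Psi\ge\Psi_J$ everywhere, with equality at $P$. We conclude that

$$\liminf_{s\to0}\frac{\Psi(P(s))+\Psi(P(-s))-2\Psi(P)}{s^2}\ge-\theta,\qquad\theta=C_m(1+\rho)\exp(-2^{-m-1}\sqrt\rho).$$

A continuous function on an interval is convex if its lower second symmetric derivative is everywhere non-negative. Hence

$$H=\Psi+\tfrac\theta2\operatorname{dist}(I,\cdot)^2$$

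is convex on $\mathcal B$. Note that $\theta\rho^2\to0$ as $\rho\to\infty$.

*Step 4: evaluation.* At $P_u$ we have $\delta_1=\rho$, all other $\delta_j$ vanish, and $\pi_1\ge\frac12$. By Lemma 4,

$$\Psi(P_u)\le-2\rho\,\tau_1(P_u)\le-\rho+2^{m+1}\rho\exp(-\rho).$$

For large $\rho$ it follows that $H(P_u)\le1-\rho$ for all $u$. Thus $\mathcal K$ lies in the closed convex set

$$\{P\in\mathcal B:\ \lambda_m\ge0,\ H\le1-\rho\}.$$

Let $P\in\mathcal K$. All $\delta_j(P)$ are non-negative. Taking $J=\{1,\dots,m-1\}$ in $\Psi_J\le H$ gives

$$2^m\sum_j\delta_j\tau_j\ge\sum_j2^j\delta_j\tau_j\ge\rho-1-m^2\sqrt\rho.$$

Lemma 4 *ii)*, the bound $\delta\exp(-\delta)\le1$ and (7) give

$$\sum_j\delta_j\tau_j\le\sum_j\delta_j\pi_j+m2^m\le\log P_{mm}+m2^m.$$

The last two displays imply the claim for large $\rho$. ■

### 4.3 The model

**Proof of Theorem 3** Put

$$\beta=\max\{2^{-m-2}\rho_m,\ \log(2/\varepsilon^2)\},\qquad\rho=2^{m+2}\beta.$$

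Start at $I$. For an example $z=(x,y)$, define

$$\widehat F_P(x)=-\frac1{P_{mm}}\sum_{i=1}^nP_{mi}\,x_i,\qquad\mathcal L_0(P,z)=\max\Big\{\log\frac{z^{\mathrm T}Pz}2,\ \operatorname{dist}(P,\mathcal K)\Big\},$$

with $\log0=-\infty$. The function $\mathcal L_0(\cdot,z)$ is non-negative, convex and $1$-Lipschitz. If $z$ is consistent with $u$, then $z^{\mathrm T}P_uz=\|z\|^2\le2$, so $\mathcal L_0(P_u,z)=0$.

Suppose that $P$ makes a mistake on $z$. Completing the square in $y$ gives

$$z^{\mathrm T}Pz\ge P_{mm}\,(y-\widehat F_P(x))^2\ge\varepsilon^2P_{mm}.$$

Since $\log P_{mm}$ is $1$-Lipschitz, Lemma 5 gives $\log P_{mm}\ge3\beta-\operatorname{dist}(P,\mathcal K)$. Hence

$$\log\frac{z^{\mathrm T}Pz}2+\operatorname{dist}(P,\mathcal K)\ge3\beta-\log\frac2{\varepsilon^2}\ge2\beta,$$

and so $\mathcal L_0(P,z)\ge\beta$.

Finally, divide the loss and all distances by $\beta$. This gives a model of radius $\rho/\beta=2^{n+3}$, with curvatures in $[-\beta^2,0]$. ■

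**Example 2 (Corrupted labels)** In this model, the loss of $P_u$ on an arbitrary example is at most $\rho/\beta=2^{n+3}$. Suppose that all but $k$ examples of a sequence are consistent with $u$. By Proposition 2, the update (1) makes at most $4^{n+3}+2^{n+4}k$ mistakes, whatever the tolerance. ▷

## 5. Link Functions

A link function makes the parameter space isometric to a Euclidean space (Krakowski et al., Proposition 10). We prove a lower bound for all such spaces. We also allow separable Hilbert spaces, so that kernel methods are covered.

### 5.1 Separating maps

Consider a Borel map $u\mapsto w_u$ from the targets of $\mathrm{REG}(n,\varepsilon)$ into a ball of radius $R$ about $w_0$, in a Hilbert space or a Hadamard manifold. Let $\mathcal C(x,y)$ be the closed convex hull of $\{w_u:\langle u,x\rangle=y\}$. Call the map *separating* if

$$\operatorname{dist}(\mathcal C(x,y),\mathcal C(x,y'))\ge1\quad\text{whenever }|y-y'|>2\varepsilon. \tag{10}$$

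Every model gives a separating map. Indeed, a point of $\mathcal C(x,y)$ has zero loss on $(x,y)$, so its prediction is within $\varepsilon$ of $y$. Its loss on $(x,y')$ is then at least $1$. That loss is $1$-Lipschitz and vanishes on $\mathcal C(x,y')$.

We test (10) on random examples. Fix $1\le k\le n-1$, and pad vectors with zeros if $k<n-1$. For $a\in\mathbb R^k$ with $\|a\|\le1$, let $w(a,b)$ be the image of the target $(a,b)/4$ if $|b|\le3$, and let $w(a,b)=w_0$ otherwise. For $\zeta=(\xi,r)\in\mathbb R^k\times\mathbb R$, put

$$W_a(\zeta)=w(a,\ r-\langle a,\xi\rangle).$$

If $\|\xi\|\le1$ and $|r|\le2$, then every $W_a(\zeta)$ lies in $\mathcal C(\zeta):=\mathcal C((\xi,1)/2,\ r/8)$. The map $W_a$ is invariant under translations along $(e_i,a_i)$, for each $i$.

Choose $\ell_1,\dots,\ell_k>0$ with $\sum_i\ell_i^2\le1$. Let $\zeta$ be the sum of two independent uniform points of the box

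$$\prod_{i=1}^k[-\ell_i/2,\ell_i/2]\times[-1/2,1/2].$$

Put $h=17\varepsilon$ and $\zeta'=\zeta+(0,h)$. The labels of $\zeta$ and $\zeta'$ differ by $h/8>2\varepsilon$, so

$$\operatorname{dist}(\mathcal C(\zeta),\mathcal C(\zeta'))\ge1. \tag{11}$$

For maps $A,B$ from $\mathbb R^{k+1}$ into the ball, abbreviate their values at $\zeta$ by $A,B$ and their values at $\zeta'$ by $A',B'$. Following Berg and Nikolaev (2008), define

$$[A,B]=\tfrac12\big(\operatorname{dist}(A,B')^2+\operatorname{dist}(A',B)^2-\operatorname{dist}(A,B)^2-\operatorname{dist}(A',B')^2\big).$$

In a Hilbert space, $[A,B]=\langle A'-A,B'-B\rangle$.

**Lemma 6** *Let $A$ and $B$ be Borel maps into the ball. Suppose that they are invariant under translations along $(e_i,\alpha)$ and $(e_i,\tilde\alpha)$ respectively, where $\alpha\ne\tilde\alpha$ lie in $[0,1]$. Then*

$$\big|\mathbb E[A,B]\big|\le\frac{32R^2h^2}{\ell_i^2(\alpha-\tilde\alpha)^2}.$$

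**Proof** Put $s=h/(\alpha-\tilde\alpha)$, $q=s(e_i,\alpha)$ and $p=-s(e_i,\tilde\alpha)$. Then $p+q=(0,h)$. Let $D(\zeta)=\operatorname{dist}(A(\zeta),B(\zeta))^2$, which is at most $4R^2$. The two invariances give

$$2[A,B]=D(\zeta+p)+D(\zeta+q)-D(\zeta)-D(\zeta+p+q).$$

Let $\nu$ be the uniform distribution on the box, and let $\nu_p,\nu_q$ be its translates. The expectation of the right side is the integral of $-D$ against $(\nu_p-\nu)*(\nu_q-\nu)$. Each factor has total variation norm at most $2(|s|/\ell_i+|s|)\le4|s|/\ell_i$. Hence $|\mathbb E[A,B]|\le\frac12\cdot4R^2\cdot16s^2/\ell_i^2$. ■

### 5.2 The best Euclidean model

The next proof rests on the fact that averaging over hyperplanes smooths a function with values in a Hilbert space. Related averaging underlies the discrepancy bounds of Hatami et al. (2022) and Ahmed et al. (2024). It also appears in the work of Lafforgue (2008) on $\mathrm{SL}_3$, which suggested comparing Hilbert space with $\mathbf P_m$.

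**Theorem 7** *A separating map into a Hilbert space has $R^2\ge c\,\varepsilon^{-1}$ for $n\ge2$, and $R^2\ge c\,\varepsilon^{-2}$ for $n\ge4$. In particular, for $n\ge4$ the least cost of a Euclidean model of $\mathrm{REG}(n,\varepsilon)$ is $\Theta(\varepsilon^{-2})$.*

**Proof** Take $k=1$ for the first claim and $k=3$ for the second, with all $\ell_i=\frac12$. Let $a$ and $\tilde a$ be independent and uniform on $[0,\frac12]^k$. The mean $\mathbb E_aW_a(\zeta)$ lies in $\mathcal C(\zeta)$, and similarly for $\zeta'$.

We use (11), and then apply Lemma 6 to a coordinate in which $a$ and $\tilde a$ differ most. This gives

$$1\le\mathbb E_\zeta\big\|\mathbb E_a(W_a'-W_a)\big\|^2=\mathbb E_{a,\tilde a}\,\mathbb E_\zeta[W_a,W_{\tilde a}]\le R^2\,\mathbb E\min\Big\{4,\frac{128h^2}{\|a-\tilde a\|_\infty^2}\Big\}.$$

For $k=1$ the last expectation is at most $Ch$. For $k=3$ it is at most $Ch^2$, because $\|\cdot\|_\infty^{-2}$ is locally integrable in $\mathbb R^3$. Example 1 gives the matching upper bound. ■

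Theorems 3 and 7 together give the separation. Already for $n=2$, a six-dimensional manifold has bounded cost, while the cost of every Euclidean model tends to infinity as $\varepsilon\to0$. Constant negative curvature cannot produce this effect.

**Corollary 8** *For $n\ge4$, every model of $\mathrm{REG}(n,\varepsilon)$ on a hyperbolic space has cost at least $c\,\varepsilon^{-4/3}$, whatever its dimension and constant curvature.*

**Proof** Hyperbolic space has a map $\iota$ into a Hilbert space with $\|\iota(p)-\iota(q)\|^2=\operatorname{dist}(p,q)$ (Faraut and Harzallah, 1974). Let $p,q$ be a closest pair of points of two non-empty hulls in (10), at distance $d\ge1$. By (4), the function $\operatorname{dist}(\cdot,q)-\operatorname{dist}(\cdot,p)$ is at least $d^2/(4R)$ on the first hull and at most $-d^2/(4R)$ on the second.

This is an affine function of $\iota(\cdot)$, with gradient of norm $2\sqrt d$. So the convex hulls of the two images are at least $1/(4R)$ apart. The map $u\mapsto4R\,\iota(w_u)$ is therefore separating, with squared radius at most $16R^3$. Now apply Theorem 7. ■

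## 6. The Limits of Curvature

The model of Theorem 3 has a cost exponential in $n$, and its curvature grows as $\varepsilon\to0$. We show that the first feature is unavoidable on Hadamard manifolds and that the second is unavoidable on all manifolds. We then turn to sparse targets.

### 6.1 Dependence on the dimension

The mean used in Theorem 7 has no linear substitute on a curved space. We use repeated midpoints in its place.

**Theorem 9** *Every model of $\mathrm{REG}(n,\varepsilon)$ on a Hadamard manifold has cost at least $c\min\{2^n,\varepsilon^{-2}\}$.*

**Proof** Apply (3) once to the midpoint of $A,B$, and then twice to the midpoint of $A',B'$. The result is

$$\operatorname{dist}(\operatorname{mid}(A,B),\operatorname{mid}(A',B'))^2\le\tfrac14\operatorname{dist}(A,A')^2+\tfrac14\operatorname{dist}(B,B')^2+\tfrac12[A,B]. \tag{12}$$

Take $k=n-1$ and $\ell_j=\frac13\,2^{-(k-j)/8}$, so that $\sum_j\ell_j^2<1$. For $a_i\in\{0,\ell_i\}$, define maps of $\zeta$ by

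$$M^0_{a_1,\dots,a_k}=W_a,\qquad M^j_{a_{j+1},\dots,a_k}=\operatorname{mid}\big(M^{j-1}_{0,a_{j+1},\dots,a_k},\ M^{j-1}_{\ell_j,a_{j+1},\dots,a_k}\big).$$

Let $\varphi_j$ be the largest value of $\mathbb E\operatorname{dist}(M(\zeta),M(\zeta'))^2$ among the maps $M$ of level $j$. Clearly $\varphi_0\le4R^2$. The single map of level $k$ takes its value at $\zeta$ in $\mathcal C(\zeta)$, and similarly for $\zeta'$. So $\varphi_k\ge1$ by (11).

Consider two maps joined at level $j$. The first is built from maps $W_a$ with $a_j=0$, so it is invariant along $(e_j,0)$. For the same reason the second is invariant along $(e_j,\ell_j)$. By (12) and Lemma 6,

$$\varphi_j\le\tfrac12\varphi_{j-1}+16R^2h^2\ell_j^{-4}.$$

Iterating,

$$1\le4R^2\,2^{-k}+16\cdot81\,R^2h^2\sum_{j=1}^k2^{-(k-j)/2}\le CR^2(2^{-n}+\varepsilon^2).\qquad■$$

The proof uses only (3), so it holds in every complete CAT(0) space.

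**Example 3 (The perceptron)** Consider classification by homogeneous half-spaces in $\mathbb R^{n+1}$, with targets and instances in the unit ball and margin $\varepsilon/2$. Represent $u$ by $(u,-1)/\sqrt2$. The instance $(x,y+h/16)/\sqrt2$ receives opposite labels, with the required margin, from targets with $\langle u,x\rangle=y$ and from targets with $\langle u,x\rangle=y+h/8$. So any model of this problem satisfies (11), which is all that Theorem 9 uses. Once $n\ge2\log_2(1/\varepsilon)$, no Hadamard manifold improves the perceptron bound $O(\varepsilon^{-2})$ by more than a constant factor. ▷

### 6.2 Dependence on the curvature

The next theorem needs no upper bound on the curvature and no assumption on the topology.

**Theorem 10** *Suppose that $\mathrm{REG}(n,\varepsilon)$ has a model of radius $R$ on a manifold with sectional curvature at least $-\kappa$, where $\kappa\ge0$. Then*

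$$(1+R\sqrt\kappa)\,R^2\log(2+R)\ge c\log(1/\varepsilon).$$

For bounded $R$ and $\varepsilon\to0$, this forces $\kappa=\Omega(\log^2(1/\varepsilon))$, which matches Theorem 3. For $\kappa=0$, the setting of the explicit update, it gives the bound in the table of Section 1.

**Proof** Two targets whose labels on some instance differ by more than $2\varepsilon$ are represented at distance at least $1$. Hence $R\ge\frac12$.

We use only the targets $u=(a,b)/2$ with $(a,b)\in[0,1]^2$. For a square $Q\subset[0,1]^2$, define

$$\operatorname{Var}(Q)=\min_{w\in\mathbf M}\ \operatorname*{avg}_{Q}\ \operatorname{dist}(w,w_u)^2\le R^2.$$

We show that subdividing a square lowers this quantity by a fixed amount on average.

Let $Q$ have corner $(a_0,b_0)$ and side $s\ge32\varepsilon$, and let $w$ attain the minimum. Some target is within distance $R$ of $w$, so all targets are within $3R$. From now on, use rescaled coordinates $U=(a,b)\in[0,1]^2$ on $Q$. Let $V(U)\in\mathcal T_w\mathbf M$ be a measurable choice of the initial velocity of a minimising geodesic on $[0,1]$ from $w$ to the corresponding target. Thus $\|V\|\le3R$.

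*Step 1: averages along lines are large.* Draw $(\xi,r)$ uniformly from $[-\frac14,\frac14]\times[\frac14,\frac34]$. All targets on the segment $b=r+a\xi$ are consistent with the example

$$x=(-\xi,1)/2,\qquad y=(b_0-a_0\xi+sr)/4.$$

For fixed $\xi$, the label is within $\varepsilon$ of $\widehat F_w(x)$ with probability at most $16\varepsilon/s\le\frac12$. Otherwise the loss at $w$ is at least $1$. By (2), a subgradient then has inner product at most $-1$ with every $V(U)$ on the segment, so the mean of $V$ over the segment has norm at least $1$. Consequently, if $U=(a,b)$ and $\tilde U=(\tilde a,\tilde b)$ are independent uniform points of the random segment, then

$$\mathbb E\langle V(U),V(\tilde U)\rangle\ge\tfrac12. \tag{13}$$

*Step 2: averages over small squares are large.* The pair $(U,\tilde U)$ has a fixed density $f$ on $[0,1]^4$. It equals $4/|a-\tilde a|$ on a region bounded by finitely many hyperplanes and quadrics, and it vanishes elsewhere. The density of $U$ is at most $2$.

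Divide $[0,1]^2$ into $N^2$ equal squares. Let $\bar V$ be the average of $V$ on each square, and let $\bar f$ be the average of $f$ on each product of two squares. We claim that

$$\|f-\bar f\|_1\le CN^{-1/3}.$$

The part of $f$ on $\{|a-\tilde a|\le\theta\}$ has mass at most $2\theta$. The remaining part is bounded by $4/\theta$, and its gradient inside its support is bounded by $C/\theta^2$. The grid cubes that meet the boundary of this support have total volume at most $C/N$. Hence $\|f-\bar f\|_1\le C(\theta+1/(N\theta^2))$, and $\theta=N^{-1/3}$ proves the claim.

Choose an integer $2\le N\le CR^6$ with $9R^2\|f-\bar f\|_1\le\frac14$. Then (13) and the Cauchy-Schwarz inequality give

$$\tfrac14\le\int\bar f\,\langle V(U),V(\tilde U)\rangle=\int f\,\langle\bar V(U),\bar V(\tilde U)\rangle\le\mathbb E\|\bar V(U)\|^2\le2\int_{[0,1]^2}\|\bar V\|^2.$$

*Step 3: the variance falls.* Put $\chi=1+3R\sqrt\kappa$. For each small square $Q'$, try the point $\operatorname{Exp}_w(\bar V/\chi)$ in the definition of $\operatorname{Var}(Q')$. By (5),

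$$\operatorname{Var}(Q')\le\operatorname*{avg}_{Q'}\|V\|^2-\|\bar V\|^2/\chi.$$

By Step 2, the average of $\operatorname{Var}(Q')$ is therefore at most $\operatorname{Var}(Q)-1/(8\chi)$.

Starting from the unit square, we can subdivide at least $\log(1/(32\varepsilon))/\log N$ times. The average variance starts at most at $R^2$ and stays non-negative. Hence

$$\log\frac1{32\varepsilon}\le8\chi R^2\log N.$$

Since $\varepsilon\le1/64$ and $N\le CR^6$, the theorem follows. ■

### 6.3 Sparse targets

The success of the Exponentiated Gradient algorithm on sparse targets was an original motive for changing the metric. The standard test problem is the following (Warmuth and Vishwanathan, 2005). Let $n\ge2$ be a power of two, and take an $n\times n$ matrix with entries $\pm1$, orthogonal rows, and first row $\mathbf 1$. The instances are the other $n-1$ rows. Target $i\in\{1,\dots,n\}$ gives the instance $x$ the label $x_i$. The tolerance is $\frac12$.

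Multiplicative updates make $O(\log n)$ mistakes on this problem. We extend the spectral margin bound of Forster (2002) to all manifolds. The device of passing to the tangent space at a barycentre is familiar from fixed point theory (Wang, 1998).

**Theorem 11** *The least cost of a model of the sparse problem, over all Riemannian manifolds, is exactly $n-1$. Euclidean space attains it.*

**Proof** Let $p_1,\dots,p_n$ represent the targets, and let $w$ minimise $\sum_i\operatorname{dist}(w,p_i)^2$. Choose $V_i$ with $\operatorname{Exp}_wV_i=p_i$ and $\|V_i\|=\operatorname{dist}(w,p_i)$. Then $\sum_i\|V_i\|^2\le nR^2$. The first variation formula gives

$$\operatorname{dist}(\operatorname{Exp}_w(sU),p_i)^2\le\|V_i\|^2-2s\langle U,V_i\rangle+o(s)$$

for every $U$. Minimality of $w$ therefore implies $\sum_iV_i=0$.

For each instance $x$, the prediction of $w$ is a mistake for at least one label $y\in\{\pm1\}$. By (2), a subgradient of the corresponding loss has inner product at most $-1$ with each of the $n/2$ vectors $V_i$ for which $x_i=y$. Hence

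$$\Big\|\sum_ix_iV_i\Big\|=2\Big\|\sum_{i:\,x_i=y}V_i\Big\|\ge n.$$

Summing the squares and using the orthogonality of the rows,

$$(n-1)n^2\le\sum_x\Big\|\sum_ix_iV_i\Big\|^2\le n\sum_i\|V_i\|^2\le n^2R^2.$$

For equality, take $\mathbf M=\mathbb R^n$, $w_0=0$ and $p_i=\sqrt n\,(e_i-\mathbf 1/n)$. Predict the sign of $\langle w,x\rangle$, and use the loss $\max\{0,1-y\langle w,x\rangle/\sqrt n\}$. Then $\|p_i\|^2=n-1$. ■

So no metric lets the analysis by geodesic convexity reach the logarithmic bound of multiplicative updates. Amid and Warmuth (2020) do obtain logarithmic bounds for a reparameterised gradient descent, but their losses are not convex in the new parameters.

## 7. Conclusion

Geodesically convex models are strictly more powerful than Euclidean convex models, even when the latter may use any number of dimensions and any loss. For noise-free linear regression, curvature replaces a bound of order $\varepsilon^{-2}$ by one that does not depend on $\varepsilon$. This requires negative curvature of order $\log^2(1/\varepsilon)$, and hyperbolic space does not suffice. On Hadamard manifolds the gain disappears once $n\ge2\log_2(1/\varepsilon)$. For the sparse problem there is no gain on any manifold.

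Three questions remain. The base of the exponential in $n$ lies between $2$ and $4$, and we have not determined it. We do not know whether manifolds with curvature of both signs allow a cost polynomial in $n$. Finally, the loss of Theorem 3 involves the distance to a convex hull, and we have not studied how to compute its update efficiently.

## References

M. Ahmed, T.-M. Cheung, H. Hatami, and K. Sareen. Communication complexity and discrepancy of halfplanes. In *Symposium on Computational Geometry*, 2024.

E. Amid and M. K. Warmuth. Winnowing with gradient descent. In *Conference on Learning Theory*, pages 163–182, 2020.

Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

D. Azagra, J. Ferrera, and F. López-Mesas. Nonsmooth analysis and Hamilton-Jacobi equations on Riemannian manifolds. *Journal of Functional Analysis*, 220:304–361, 2005.

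M. Bačák. *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter, 2014.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3:441–461, 2002.

I. D. Berg and I. G. Nikolaev. Quasilinearization and curvature of Aleksandrov spaces. *Geometriae Dedicata*, 133:195–218, 2008.

R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In *Conference on Learning Theory*, 2023.

J. Faraut and K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. *Annales de l'Institut Fourier*, 24(3):171–217, 1974.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

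M. Hamada and H. Hirai. Computing the nc-rank via discrete convex optimization on CAT(0) spaces. *SIAM Journal on Applied Algebra and Geometry*, 5(3):455–478, 2021.

L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In *Advances in Neural Information Processing Systems*, 2021.

H. Hatami, K. Hosseini, and S. Lovett. Sign-rank vs. discrepancy. *Theory of Computing*, 18(19):1–22, 2022.

K. A. Krakowski, R. E. Mahony, R. C. Williamson, and M. K. Warmuth. A geometric view of non-linear on-line stochastic gradient descent. Manuscript.

V. Lafforgue. Un renforcement de la propriété (T). *Duke Mathematical Journal*, 143(3):559–602, 2008.

R. E. Mahony and R. C. Williamson. Prior knowledge and preferential structures in gradient descent learning algorithms. *Journal of Machine Learning Research*, 1:311–355, 2001.

C. Roux, D. Martínez-Rubio, and S. Pokutta. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381, 2025.

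M.-T. Wang. A fixed point theorem of discrete group actions on Riemannian manifolds. *Journal of Differential Geometry*, 50(2):249–267, 1998.

X. Wang, Z. Tu, Y. Hong, Y. Wu, and G. Shi. No-regret online learning over Riemannian manifolds. In *Advances in Neural Information Processing Systems*, 2021.

M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. In *Conference on Learning Theory*, 2005.

A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Transactions on Signal Processing*, 60(12):6182–6189, 2012.

H. Zhang and S. Sra. First-order methods for geodesically convex optimization. In *Conference on Learning Theory*, 2016.
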